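\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\He}{\operatorname{He}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{First-order firing rate of the integrate-and-fire neuron with one fast synaptic conductance: a short proof and a corrected reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the first-order firing rate formula for a leaky integrate-and-fire neuron with one Ornstein--Uhlenbeck conductance whose reversal potential lies above threshold. The formula holds up to $o(k)$ as $k=\sqrt{\tau_s/\tau_m}\to0$ at fixed noise intensity, where $\tau_s$ and $\tau_m$ are the synaptic and membrane time constants. It is the formula of Oleskiw, Bair, Shea-Brown and Brunel, except for one factor in their effective reset potential, which we show to be incorrect. The proof solves no boundary layer problem and uses no half-range expansion.
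\end{abstract}

\section*{Introduction}

Mean-field descriptions of neural circuits require the firing rate of a single cell as a function of the statistics of its input. For a leaky integrate-and-fire (LIF) neuron driven by white noise, this rate is given by a classical double integral \cite{siegert}. Synapses filter the noise, and the resulting correction is of order $k=\sqrt{\tau_s/\tau_m}$, so it matters even when they are fast.

For current-based input, the correction amounts to a displacement of the threshold and the reset by a multiple of $\zeta(\frac12)k$ \cite{brunel98,klosek,fourcaud}. Schuecker, Diesmann and Helias \cite{schuecker} give a streamlined derivation for additive noise and general drift. Oleskiw, Bair, Shea-Brown and Brunel \cite{oleskiw} treat conductance-based input, for which the noise is multiplied by a function $B(V)$ of the voltage. The shortest route to their result that we know from the literature is to make the noise additive by a change of variable and then apply \cite{schuecker}. Both routes use formal matched expansions. Both also import the hardest step, the solution of a half-space kinetic problem by a half-range eigenfunction expansion \cite{hagan,klosek}; see also \cite{beals,marshall}.

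Here we prove the formula directly, with remainder $o(k)$, for a neuron with one fluctuating conductance whose reversal potential exceeds the threshold. The proof also covers general drift and noise amplitude under the growth and confinement hypothesis (H) below. We insert explicit test functions into It\^o's formula. One of them expresses the rate through the mean value of the input at a spike. Others show that, in the limit, the law of this input annihilates a sequence of Hermite functions. A Liouville-type argument then determines its mean, without determining the law itself.

The result is that threshold and reset both move according to the rule
\[
v\longmapsto v+B(v)\,\frac{\alpha}{2}\,k,\qquad \alpha=-\sqrt2\,\zeta(\tfrac12).
\]
In \cite[Eq.~(32)]{oleskiw} the displacement of the reset has an additional factor $B(v_{re})/B(v_{th})$. With that factor the statement is false for conductance-based input, as we show below. It is therefore the corrected statement that we prove.

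Several ingredients are borrowed. The balance identity is the basic adjoint relationship of queueing theory \cite{harrison,braverman}, and the outer test function is a perturbed test function in the sense of \cite{psv}. Reducing a boundary correction to a mean overshoot is the idea behind corrected diffusion approximations \cite{siegmund}, used recently for sampled Langevin paths in \cite{mannella}. Andrieux and Monnai \cite{andrieux} observed that, to first order, the law of the input at reset enters only through its mean, which they took from \cite{hagan}. Parabolic cylinder functions and a product with zeros at $-\sqrt n$ are central to \cite{marshall,hagan}. Our contribution is to use them in a uniqueness argument (Lemma~\ref{lem:mean}) that replaces the half-range expansion, together with an estimate (Lemma~\ref{lem:inner}) that replaces the matching.

\section*{Model formulation}

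As in \cite{oleskiw}, the voltage $V$ and the input $z$ obey
\begin{equation}\label{eq:model}
\tau_m\frac{dV}{dt}=A(V)+\frac1kB(V)z,\qquad
\tau_s\frac{dz}{dt}=-z+\sqrt{\tau_s}\,\eta(t),
\end{equation}
where $\eta$ is Gaussian white noise. When $V$ reaches $v_{th}$, a spike is counted and $V$ is set to $v_{re}<v_{th}$, while $z$ is unchanged. The functions $A$ and $B$ and the constant $\tau_m$ stay fixed as $k\to0$. The conductance-based neuron has
\begin{equation}\label{eq:ab}
A(V)=v_l-V+\frac{\mu_e}{g_l}(v_e-V)+\frac{\mu_i}{g_l}(v_i-V),\qquad
B(V)=\frac{\tilde\sigma_e}{g_l}(v_e-V),
\end{equation}
with $g_l,\tilde\sigma_e>0$, $\mu_e,\mu_i\ge0$ and $v_e>v_{th}$.

The input $z$ is stationary. We allow either that $V(0)<v_{th}$ is a fixed number or that the pair $(V,z)$ is stationary. The \emph{firing rate} $r$ is any limit point, as $T\to\infty$, of the expected number of spikes in $[0,T]$ divided by $T$. In the stationary case this is the equilibrium rate considered in \cite{oleskiw}.

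More generally, let $A$ and $B$ be smooth on a neighborhood of $(-\infty,v_{th}]$, with $B>0$. The Lamperti transformation is
\[
y(v)=\sqrt2\int_{v_{th}}^v\frac{dx}{B(x)},\qquad f(y(v))=\sqrt2\,\frac{A(v)}{B(v)},\qquad d=-y(v_{re})>0 .
\]
Our hypothesis is the following.
\begin{itemize}
\item[(H)] The map $y$ takes $(-\infty,v_{th}]$ onto $(-\infty,0]$. On that half-line $f,f',f''$ grow at most polynomially, and $\liminf_{y\to-\infty}f(y)>0$.
\end{itemize}
The model \eqref{eq:ab} always satisfies (H). Indeed, writing $A(v)=A(v_e)+a(v_e-v)$ and $B(v)=b(v_e-v)$ with $a,b>0$, we find that $y$ is logarithmic and
\[
f(y)=\frac{\sqrt2}{b}\Bigl(a+\frac{A(v_e)}{v_e-v_{th}}\,e^{by/\sqrt2}\Bigr).
\]
The current-based LIF neuron, for which $f$ is linear and decreasing, also satisfies (H).

Measure time in units of $\tau_m$ and set $Y=y(V)$, $Z=\sqrt2\,z$. From now on the letter $z$ denotes a value of $Z$. With $\beta$ a standard Brownian motion, \eqref{eq:model} becomes
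\[
dY=\Bigl(f(Y)+\frac Zk\Bigr)dt,\qquad dZ=-\frac Z{k^2}\,dt+\frac{\sqrt2}{k}\,d\beta ,
\]
with threshold $0$ and reset $-d$. Each $Z_t$ is standard normal. The path $Y$ exists for all time, because $f$ is bounded below and each interspike interval includes a crossing of $[-d,0]$ at locally bounded speed. Between spikes the generator is
\[
\G=\frac1{k^2}L+\Bigl(f(y)+\frac zk\Bigr)\partial_y,\qquad L=\partial_z^2-z\partial_z .
\]
Since the threshold is reached from below,
\begin{equation}\label{eq:sign}
Z\ge-kf(0)\quad\text{at every spike.}
\end{equation}

\section*{Analytical methods}

Besides It\^o's formula, we use three textbook facts; for the first two see \cite[Ch.~I]{levin}.
\begin{enumerate}
\item[(F1)] The canonical product with zeros $-\sqrt n$, $n\ge1$, has order $2$. If a quotient of entire functions of order at most $2$ is entire, it has order at most $2$.
\item[(F2)] (Phragm\'en--Lindel\"of.) Suppose a function is holomorphic on a closed sector of opening $\theta$, bounded on its sides, and $O(\exp|s|^b)$ for some $b<\pi/\theta$. Then it is bounded on the sector.
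\item[(F3)] As $M\to\infty$, we have $\sum_{n\le M}n^{-1/2}=2\sqrt M+\zeta(\frac12)+o(1)$ and $\sum_{n\le M}n^{-1}=\log M+\gamma+o(1)$.
\end{enumerate}
We also use the following identity, which is checked by differentiating:
\begin{equation}\label{eq:hermite}
\text{if }\ Q''-xQ'+s^2Q=0,\ \text{ then }\ h(z)=e^{-sz}Q(z+2s)\ \text{ satisfies }\ Lh=szh .
\end{equation}
The Hermite polynomial $\He_n(x)=\E(x+i\xi)^n$, with $\xi$ standard normal, solves the first equation with $s^2=n$. Hence
\begin{equation}\label{eq:pn}
p_n(z)=e^{\sqrt n\,z}\He_n(z-2\sqrt n)\quad\text{satisfies}\quad Lp_n+\sqrt n\,z\,p_n=0 .
\end{equation}

\section*{Results}

Assume (H), take $k$ small, and choose any observation time $T\ge k^{-2}$. Define a time average and a spike measure by
\[
\langle g\rangle=\frac1T\,\E\int_0^Tg(Y_t,Z_t)\,dt,\qquad
\int q\,dJ=\frac1T\,\E\sum_{\text{spike times }t\le T}q(Z_t).
\]
The total mass $\nu$ of $J$ is the mean rate over $[0,T]$. Constants, written $C$ or implied by $O(\cdot)$, never depend on $k$ or $T$.

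\subsection*{Balance identity}

Call a smooth function $g(y,z)$ \emph{admissible} if $g,g_y,g_z,g_{zz}$ are bounded on $y\le0$ by a polynomial times $e^{z^2/4}$.

\begin{lemma}\label{lem:balance}
Every moment of $Y_t$ is bounded uniformly in $t$ and $k$. If $g$ is admissible, and the bound on $g$ itself is independent of $k$, then
\begin{equation}\label{eq:balance}
\int\bigl(g(0,z)-g(-d,z)\bigr)\,J(dz)=\langle\G g\rangle+O(k^2).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,1]$ and $R$ with $f\ge2\varepsilon$ on $(-\infty,-R]$. Let $\varphi$ be smooth and nonincreasing, equal to $e^{-\varepsilon x}$ for $x\le-d-2$ and to $0$ for $x\ge-d-1$. Between spikes, $X=Y+kZ$ satisfies $dX=f(Y)\,dt+\sqrt2\,d\beta$. By \eqref{eq:sign}, $\varphi(X)$ vanishes just before and just after each spike. Treating $Y\le-R$ and $Y>-R$ separately, we bound its drift by
\[
\varphi''(X)+f(Y)\varphi'(X)\le-\varepsilon^2\varphi(X)+Ce^{|Z|}.
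\]
Thus $\E[\varphi(X_t);\Omega]\le e^{-\varepsilon^2t}\,\E[\varphi(X_0);\Omega]+C$ for any event $\Omega$ determined by the initial state. For fixed $V(0)$, this gives $\E\varphi(X_t)\le C$. In the stationary case, take $\Omega=\{\varphi(X_0)\le t\}$ and let $t\to\infty$; Fatou's lemma gives the same bound. The moments of $Y_t=X_t-kZ_t\le0$ are therefore bounded.

Let $\chi\ge0$ be a smooth cutoff equal to $1$ near $0$. Apply It\^o's formula to $g(y,z)\chi(z/M)$, take expectations, and divide by $T$. This gives \eqref{eq:balance} for the truncated function, with error term $T^{-1}\E[g\chi]_{t=T}^{t=0}=O(k^2)$. As $M\to\infty$ the right side converges by dominated convergence, because $e^{Z_t^2/4}\in L^{3/2}$. For $g=y(1+z^2)^ne^{z^2/4}$ the integrand on the left is nonnegative, so $(1+z^2)^ne^{z^2/4}$ is $J$-integrable for every $n$. Hence the left side converges for every admissible $g$.
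\end{proof}

For $g=y+kz$ we have $\G g=f$, so
\begin{equation}\label{eq:nu}
\nu d=\langle f\rangle+O(k^2),\qquad\text{and in particular}\quad\nu\le C .
\end{equation}

\subsection*{Outer test function}

Define $u$, up to a constant, by
\[
u'(y)=\int_{-\infty}^y\exp\Bigl(-\int_x^yf\Bigr)dx,\qquad\text{so that}\quad u''+fu'=1 .
\]
By (H), $u'$ is positive and bounded on $(-\infty,0]$, and the equation shows that $u'',u''',u''''$ grow at most polynomially. Take
\[
g=u+kzu'+\frac{k^2z^2}{2}u''+k^3\Bigl(\frac{z^3}{6}u'''-zf'u'\Bigr).
\]
Since $Lz=-z$, $Lz^2=2-2z^2$ and $Lz^3=6z-3z^3$, the coefficients of $k^{-1}$, $k^0$ and $k^1$ in $\G g$ are
\[
0,\qquad u''+fu'=1,\qquad z\,(u''+fu')'=0 .
\]
The remaining terms are bounded by $k^2$ times a polynomial. Writing $[u]=u(0)-u(-d)>0$, and similarly $[u']$, we obtain from \eqref{eq:balance}
\begin{equation}\label{eq:outer}
1=\nu\,[u]+k\,[u']\int z\,dJ+O\Bigl(k^2+k^2\!\int(1+z^4)\,dJ\Bigr).
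\end{equation}
It remains to control the tails of $J$ and to find its mean.

\subsection*{Inner test functions}

\begin{lemma}\label{lem:inner}
We have $\int e^{z^2/4}\,dJ\le C$, and $\int p_n\,dJ=O(k)$ for each fixed $n\ge1$.
\end{lemma}

\begin{proof}
Put $D=k^{-2}\langle e^{y/k+z^2/4}\rangle$, which is finite. Fix $\lambda\ge1$ and an admissible $q(z)$ with $|q|\le Ce^{z^2/4}$. Then
\[
\G\bigl(e^{\lambda y/k}q\bigr)=k^{-2}e^{\lambda y/k}\bigl(Lq+\lambda zq+k\lambda fq\bigr).
\]
Treating $y\ge-1$ and $y<-1$ separately gives $|f(y)|e^{\lambda y/k}\le C(e^{y/k}+k^2)$ for $y\le0$. So \eqref{eq:balance} becomes
\begin{equation}\label{eq:inner}
\bigl(1-e^{-\lambda d/k}\bigr)\int q\,dJ=k^{-2}\bigl\langle e^{\lambda y/k}(Lq+\lambda zq)\bigr\rangle+O\bigl(k(D+1)\bigr).
\end{equation}

First take $\lambda=1$ and $q=Me^z-e^{z^2/4}$. For a large enough constant $M$,
\[
Lq+zq=Me^z+\Bigl(\frac{z^2}4-z-\frac12\Bigr)e^{z^2/4}\ge e^{z^2/4},
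\qquad q\le C-\tfrac12e^{z^2/4}.
\]
Hence \eqref{eq:inner} gives $D+\frac14\int e^{z^2/4}dJ\le C\nu+Ck(D+1)$. By \eqref{eq:nu}, both $D$ and $\int e^{z^2/4}dJ$ are bounded for small $k$.

Now take $\lambda=\sqrt n$ and $q=p_n$. The first term on the right of \eqref{eq:inner} vanishes by \eqref{eq:pn}, and the second is $O(k)$.
\end{proof}

\subsection*{Mean input at a spike}

The next lemma does not involve the neuron. Its constants may depend on the measure $m$, but not on the complex variable $s$.

\begin{lemma}\label{lem:mean}
Let $m$ be a probability measure on $[0,\infty)$ with $\int e^{z^2/4}dm<\infty$ and $\int p_n\,dm=0$ for all $n\ge1$. Then $\int z\,dm=-\zeta(\frac12)$.
\end{lemma}

\begin{proof}
We interpolate the numbers $\int p_n\,dm$ by an entire function $F$, and show that $F$ equals an explicit product $N$ with the same prescribed zeros. Logarithms and powers take their principal values.

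\medskip\noindent\emph{Step 1: the function $F$.}
For any $c>0$, let
\[
h_s(z)=\frac{e^{-sz}}{i\sqrt{2\pi}}\int_{c-i\infty}^{c+i\infty}w^{s^2}e^{(w-z-2s)^2/2}\,dw,
\qquad F(s)=\int h_s\,dm .
\]
The function $h_s(z)$ is independent of $c$ and entire in $s$. As a function of $x=z+2s$, the integral solves Hermite's equation, because $\partial_x^2-x\partial_x+s^2$ turns the integrand into $\partial_w(w^{s^2+1}e^{(w-x)^2/2})$. So $Lh_s=szh_s$ by \eqref{eq:hermite}. Moving the contour to $w=x+i\mathbb R$ when $s^2$ is a nonnegative integer gives $h_{-\sqrt n}=p_n$ and $h_0=1$. Also $\partial_sh_s|_{s=0}=-z$, since $w^{s^2}=1+O(s^2)$.

For $z\ge0$, use the line $w=z+2s+a+i\xi$ with $a=2|s|+1$ and $\xi$ real. On it $\Re w\ge1$ and $0\le\log|w|\le\log(2a)+(z+|\xi|)/(2a)$. Therefore
\begin{equation}\label{eq:crude}
|h_s(z)|+|h_s'(z)|\le\exp\bigl(Ca^2\log(2a)+2|s|z\bigr).
\end{equation}
Since $2|s|z\le4|s|^2+z^2/4$, the function $F$ is entire of order at most $2$, with
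\[
F(0)=1,\qquad F'(0)=-\int z\,dm,\qquad F(-\sqrt n)=0\quad(n\ge1).
\]

\medskip\noindent\emph{Step 2: reduction to $z=0$.}
By \eqref{eq:crude} and the differential equation, $h=h_s$ satisfies
\[
-e^{-z^2/2}\,h'(z)\overline{h(z)}=\int_z^\infty\bigl(|h'|^2+sx|h|^2\bigr)e^{-x^2/2}\,dx,\qquad z\ge0 .
\]
If $\Re s\ge0$, taking real parts shows that $|h|$ is nonincreasing. If $\arg s=4\pi/5$, use the inequality $|b_1+sb_2|\ge b_1/2$, valid for $b_1,b_2\ge0$. It gives $\int_0^\infty|h'|^2e^{-x^2/2}dx\le2|h(0)h'(0)|$. By Cauchy--Schwarz, $|h(z)-h(0)|\le Ce^{z^2/4}|h(0)h'(0)|^{1/2}$. Thus
\begin{equation}\label{eq:reduce}
|F(s)|\le
\begin{cases}
|h_s(0)| & \text{if }\Re s\ge0,\\
C\bigl(|h_s(0)|+|h_s'(0)|\bigr) & \text{if }\arg s=4\pi/5 .
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 3: upper bounds on $F$.}
Let $|s|\ge1$. Up to the factor $i\sqrt{2\pi}$, the numbers $h_s(0)$ and $h_s'(0)$ are the contour integrals of $e^{\Phi(w)}$ and $(s-w)e^{\Phi(w)}$, where
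\[
\Phi(w)=s^2\log w+\tfrac12(w-2s)^2,\qquad \Phi'(w)=\frac{(w-s)^2}{w}.
\]
We compare them with
\[
\Lambda(s)=|e^{\Phi(s)}|=\bigl|\exp(s^2\log s+s^2/2)\bigr| .
\]
Consider a ray $w=s+\rho\omega$, with $\rho\ge0$ and $|\omega|=1$, along which $|\arg(-w/\omega^3)|\le2\pi/5$. Since $d\Phi/d\rho=\rho^2\omega^3/w$, we have $\Re\Phi(w)\le\Re\Phi(s)-c_0\rho^3/(|s|+\rho)$ there, for an absolute constant $c_0>0$. Hence
\begin{equation}\label{eq:ray}
\int_0^\infty\rho^j\,|e^{\Phi(s+\rho\omega)}|\,d\rho\le C|s|^{(j+1)/3}\Lambda(s),\qquad j=0,1 .
\end{equation}

If $|\arg s|\le2\pi/5$, deform the contour into the two rays with $\omega=e^{\pm i\pi/3}$. Here $-w/\omega^3=w$, so \eqref{eq:ray} applies to both. By \eqref{eq:reduce},
\begin{equation}\label{eq:F1}
|F(s)|\le C|s|^{1/3}\Lambda(s),\qquad|\arg s|\le2\pi/5 .
\end{equation}

If $\arg s=4\pi/5$, take as the upper half of the contour the segment $[0,s]$ followed by the ray with $\omega=i$. Take its mirror image in the real axis as the lower half. The contour may touch $0$ because $\Re s^2>0$. The bound \eqref{eq:ray} applies to the ray. On the segment $|e^\Phi|\le\Lambda(s)$, because $\frac{d}{dx}\Phi(xs)=s^2(x-1)^2/x$ has nonnegative real part. Finally, for $w$ on the upper half,
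\[
\Re\Phi(\bar w)-\Re\Phi(w)=4\Im s\,\bigl(\Re s\,\arg w-\Im w\bigr)\le0 ,
\]
so $|e^\Phi|$ is no larger on the lower half. By \eqref{eq:reduce} and the symmetry $F(\bar s)=\overline{F(s)}$,
\begin{equation}\label{eq:F2}
|F(s)|\le C|s|^2\Lambda(s),\qquad\arg s=\pm4\pi/5 .
\end{equation}

\medskip\noindent\emph{Step 4: the product $N$.}
Let
\[
N(s)=e^{\zeta(1/2)s+(1-\gamma/2)s^2}\prod_{n\ge1}\Bigl(1+\frac s{\sqrt n}\Bigr)e^{-s/\sqrt n+s^2/(2n)},
\]
so that $N(0)=1$ and $N'(0)=\zeta(\frac12)$. Take $|s|\ge1$ with $|\arg s|\le4\pi/5$, and put $\kappa(x)=1/(s+\sqrt x)$. By (F3),
\[
\frac{N'(s)}{N(s)}=2s+\lim_{M\to\infty}\Bigl(\sum_{n=1}^M\kappa(n)-2\sqrt M+s\log M\Bigr).
\]
Euler's summation formula reads
\[
\sum_{n=1}^M\kappa(n)=\int_0^M\kappa\,dx+\frac{\kappa(M)-\kappa(0)}2+\int_0^M\bigl(\{x\}-\tfrac12\bigr)\kappa'\,dx .
\]
The first integral equals $2\sqrt M-s\log M+2s\log s+o(1)$. The last is $O(|s|^{-2})$: use $|\kappa'|\le C|s|^{-2}x^{-1/2}$ on $[0,1]$, and on $[1,M]$ integrate by parts and use $|\kappa''|\le C|s|^{-2}x^{-3/2}$. Hence
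\[
\frac{N'(s)}{N(s)}=2s\log s+2s-\frac1{2s}+O(|s|^{-2}).
\]
Integrating along rays from the unit circle, we obtain
\begin{equation}\label{eq:N}
|N(s)|\ge C^{-1}|s|^{-1/2}\Lambda(s),\qquad|\arg s|\le4\pi/5 .
\end{equation}

\medskip\noindent\emph{Step 5: $F=N$.}
The zeros of $N$ are simple and are zeros of $F$. So $H=F/N$ is entire, and it has order at most $2$ by (F1). By \eqref{eq:F1}--\eqref{eq:N}, $H(s)=O(|s|^{5/2})$ on the five rays $\arg s=0,\pm2\pi/5,\pm4\pi/5$. These cut the plane into sectors of opening $2\pi/5$. In each sector, apply (F2) with $b=9/4$ to $H(s)/(s+s_0)^3$, where $s_0\ne0$ lies on the bisector. It follows that $H=O(|s|^3)$ at infinity, so $H$ is a polynomial. On the positive axis, \eqref{eq:F1} and \eqref{eq:N} give $H(s)=O(s^{5/6})$. Hence $H$ is constant, equal to $H(0)=1$, and $-\int z\,dm=F'(0)=N'(0)=\zeta(\frac12)$.
\end{proof}

\subsection*{First order correction to the firing rate}

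In the notation of \cite{oleskiw}, let
\[
W(v)=\exp\Bigl(2\int^v\frac{A(x)}{B(x)^2}\,dx\Bigr),\qquad
\psi(v)=\frac1{B(v)W(v)}\int_{-\infty}^v\frac{W(x)}{B(x)}\,dx,\qquad
\alpha=-\sqrt2\,\zeta(\tfrac12).
\]

\begin{theorem}
Let $A$ and $B$ satisfy \textup{(H)}, as the conductance-based model \eqref{eq:ab} does. As $k\to0$, the firing rate of \eqref{eq:model} satisfies
\begin{equation}\label{eq:main}
\frac1r=2\tau_m\int_{v_{re}^{\rm eff}}^{v_{th}^{\rm eff}}\frac{dv}{B(v)W(v)}\int_{-\infty}^v\frac{W(x)}{B(x)}\,dx+o(k),
\end{equation}
where
\[
v_{th}^{\rm eff}=v_{th}+B(v_{th})\frac\alpha2k,\qquad v_{re}^{\rm eff}=v_{re}+B(v_{re})\frac\alpha2k .
\]
Equivalently, $r=\nu_0+k\nu_1+o(k)$ with
\[
\frac1{\nu_0}=2\tau_m\int_{v_{re}}^{v_{th}}\psi(v)\,dv,\qquad
\nu_1=\alpha\tau_m\nu_0^2\bigl(B(v_{re})\psi(v_{re})-B(v_{th})\psi(v_{th})\bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:nu}, $r$ is finite, and for each $k$ we may choose $T\ge k^{-2}$ with $|\nu-\tau_mr|\le k^2$. By \eqref{eq:outer} and Lemma~\ref{lem:inner}, $\nu\to1/[u]>0$. The probability measures $J/\nu$ therefore integrate $e^{z^2/4}$ uniformly. They are tight, and $z$ and each $p_n$ are uniformly integrable. By \eqref{eq:sign} and Lemma~\ref{lem:inner}, every weak limit point as $k\to0$ satisfies the hypotheses of Lemma~\ref{lem:mean}. Hence $\nu^{-1}\int z\,dJ\to-\zeta(\frac12)$. Dividing \eqref{eq:outer} by $\nu$ gives
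\[
\frac1{\tau_mr}=[u]-\zeta(\tfrac12)\,k\,[u']+o(k).
\]
Now $dy=\sqrt2\,dv/B$ and $f\,dy=d\log W$, so $u'(y(v))=\sqrt2\,B(v)\psi(v)$. Thus
\[
\frac1{\tau_mr}=2\int_{v_{re}}^{v_{th}}\psi(v)\,dv+\alpha k\bigl(B(v_{th})\psi(v_{th})-B(v_{re})\psi(v_{re})\bigr)+o(k).
\]
Both forms of the theorem follow by Taylor expansion.
\end{proof}

\subsection*{Comparison with the earlier formula}

Equations (30)--(32) of \cite{oleskiw} agree with \eqref{eq:main}, except that the reset is displaced there by $B(v_{re})^2B(v_{th})^{-1}\alpha k/2$. By the theorem, the true value of $1/r$ exceeds theirs by
\[
\alpha k\,\tau_mB(v_{re})\psi(v_{re})\Bigl(\frac{B(v_{re})}{B(v_{th})}-1\Bigr)+o(k).
\]
The coefficient of $k$ vanishes for current-based input, but it is strictly positive for \eqref{eq:ab}. The extra factor appears to come from reusing the amplitude $2\nu_0\tau_m/B(v_{th})$ of the threshold layer at the reset, where $B(v_{re})$ should take the place of $B(v_{th})$.

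There is a check that does not depend on Lemmas~\ref{lem:inner} and~\ref{lem:mean}. Suppose that $A/B$ is a positive constant, as in \eqref{eq:ab} with $v_l=v_i=v_e$. Then $f$ is constant, and letting $T\to\infty$ in the balance identity for $g=y+kz$ gives $\tau_mr=f/d$ exactly. In this case $B\psi$ is constant, so the theorem correctly gives $\nu_1=0$. The formula of \cite{oleskiw} gives a nonzero value.

\section*{Discussion}

The first-order correction depends on the fast dynamics through a single number, the limiting mean of the input at a spike. A reset leaves the input unchanged, so the same number governs both boundaries, and no separate analysis of the reset is needed. The dynamics enter only through the balance identity. The constant $\zeta(\frac12)$ then comes from the sign constraint \eqref{eq:sign} and the conditions $\int p_n\,dm=0$, with no need for completeness of the $p_n$ or for a solution of the half-space problem.

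The theorem establishes the two orders in $k$ considered in \cite{oleskiw}, for fixed $A$ and $B$. It gives no rate for the remainder $o(k)$, and it does not cover two conductances that fluctuate independently.

\end{document}
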